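# The minimal order of exact and robust learning laws for neural identification without prior bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning law is *exact* if its error tends to zero when the network matches the plant, and *$L_\infty$ stable* if its error stays bounded under every bounded modeling error. We ask how much a law must remember to have both properties when no bound on the weights or on the modeling error is known. For an identifier that is linear in $n\ge2$ features, which may follow any sequence in a ball about the origin, the answer is exactly $\lfloor n^2/4\rfloor$ real state variables. This holds among all deterministic piecewise smooth laws that compute the weights from past samples, with discrete memory free of charge. Below this order, an arbitrarily small continuous modeling error can make the error of any exact law unbounded. At this order, there is a law with bounded weights whose regression error is asymptotically no larger than the supremum of the modeling error. The lower bound also applies to boundedness of the weights of multilayer tanh networks with $n$ inputs.

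## 1. Introduction

The normalized gradient law drives the identification error to zero when a linearly parametrized network matches the plant. Under bounded disturbances and poor excitation, its weights may drift and its error may burst [5,6,13,15]. The classical remedies have a cost [6]. A dead zone or a leakage term can leave a residual error even for a matched plant. Projection avoids this, but needs a bound on the true weights.

Yu [16] proposed to obtain robustness for discrete-time recurrent networks without any such prior information. His law has a gate, which permits an update only when $\beta\|e(k+1)\|\ge\|e(k)\|$. The gate contains no noise level: it compares the new error with one remembered error. That particular law can diverge (Section 6), but its design raises a question. *Can a gate with more memory make learning both exact and robust, and how much must it remember?*

Several estimators cope with poor excitation by storing data or by estimating the excited subspace. Examples are concurrent learning [3], the estimator of Marino and Tomei [8], and the $\mu$-modification [9]. They carry matrix-valued states. On the negative side, Tsakalis [15] bounded from below the worst-case performance of a wide class of estimators. To our knowledge, no lower bound is known on the order of an arbitrary exact and robust law.

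Quadratic memory bounds are known in learning theory. Raz [11] proved one for parity learning, and Sharan, Sidford and Valiant [12] and Dagan, Kur and Shamir [4] proved them for linear regression. These results count the bits needed to reach a given accuracy from a limited number of samples. They do not apply here, since exactness has no deadline and we do not charge for bits. Jenkinson Alvarez [7] determined the continuous state dimension needed to continue one prescribed estimator, ridge regression. We borrow three ideas from the literature on memory and communication: knowledge as a subspace that gains at most one dimension per sample [11], the role of subspaces of dimension $n/2$ [4], and counting real variables by ranks of differentials [1].

In this paper the minimal order is determined exactly. For $n\ge2$ features ranging over a ball about the origin, and deterministic piecewise smooth laws that use past samples, it is $\lfloor n^2/4\rfloor$. Thus, for large $n$, no choice of gate, adaptive dead zone, leakage or momentum with $O(n)$ real states per output has both properties. We also give a gated gradient law that has both, with only $n+3$ variables more than the minimum.

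## 2. Preliminaries

Consider the plant and the recurrent identifier

$$\beta x(k+1)=Ax(k)+W^*\sigma[x(k)]+u(k)+\Delta(k),$$
$$\beta\hat x(k+1)=A\hat x(k)+W(k)\sigma[x(k)]+u(k).\tag{1}$$

Here $x(k)\in\mathbb R^n$, $\sigma=\tanh$ acts componentwise, $\beta>1$, $A$ is diagonal with entries in $(-1,1)$, and $\Delta$ is the modeling error. This is the linear-in-weights network of [16] with a known input $u$ added. Put

$$\phi(k)=\sigma[x(k)],\qquad Y(k)=\beta x(k+1)-Ax(k)-u(k),\qquad e=\hat x-x .$$

Then $\beta e(k+1)-Ae(k)=W(k)\phi(k)-Y(k)$. Each row is a regression problem

$$y(k)=w^{*T}\phi(k)+\mu(k),\qquad \varepsilon(k)=w(k)^T\phi(k)-y(k).\tag{2}$$

Since $A/\beta$ is stable, a component of $e$ is bounded, or tends to zero, if and only if the corresponding $\varepsilon$ does.

Fix $0<\rho<1$ and let $\Phi=\{\phi\in\mathbb R^n:\|\phi\|<\rho\}$. A *run* consists of a vector $w^*\in\mathbb R^n$, a sequence $\phi(k)\in\Phi$, and a sequence $\mu(k)$ with $\bar\mu=\sup_k|\mu(k)|<\infty$. Every run is produced in (1) by a suitable initial state and bounded input.

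**Definition 1.** A map is *piecewise smooth* if its domain is a countable union of closed sets, called pieces, and on each piece it agrees with a $C^\infty$ map defined on a neighborhood of that piece.

This class is closed under composition and under restriction to submanifolds. It contains norms, signs, saturations, rounding, and switching by inequalities between such maps. By Baire's theorem, a piecewise smooth map on a manifold is smooth on a nonempty open subset of any nonempty open set.

**Definition 2.** An *identifier of order $m$* has state space $\mathcal X=\mathbb N\times\mathbb R^m$, a fixed initial state $s_0$, and the form

$$s(k+1)=F(s(k),\phi(k),y(k)),\qquad w(k)=G(s(k)),\tag{3}$$

with $F$ and $G$ piecewise smooth. It is *exact* if $\varepsilon(k)\to0$ in every run with $\mu\equiv0$. It is *$L_\infty$ stable* if $\varepsilon$ is bounded in every run.

The factor $\mathbb N$ can hold a clock, switching modes, and any finite-precision record of the past. As in the usual gradient laws, $w(k)$ does not use $\phi(k)$.

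Either property alone is cheap. The normalized gradient law is exact and has order $n$, and constant weights are stable. If a bound on $\|w^*\|$ is known, projection gives both properties with order $n$. Without such a bound we have the following result, which is proved by Theorems 3 and 4.

**Theorem 1.** *Let $n\ge2$. An exact and $L_\infty$ stable identifier of order $m$ exists if and only if $m\ge\lfloor n^2/4\rfloor$.*

## 3. Stable learning for single layer recurrent neural networks

Let $E_k=\operatorname{span}\{\phi(j):j<k\}$, and let $P_k$ be the orthogonal projector onto $E_k$. The reduced row echelon form of an $r$-dimensional subspace consists of a discrete pivot pattern and at most $r(n-r)\le\lfloor n^2/4\rfloor$ real entries. Its update by Gaussian elimination is piecewise smooth.

Put $q_k=\phi(k)-P_k\phi(k)$, and define integers by $B_0=0$ and

$$B_{k+1}=\begin{cases}B_k+\big\lceil (B_k+|y(k)|+1)/\|q_k\|\big\rceil&\text{if }q_k\ne0,\\ B_k&\text{if }q_k=0.\end{cases}\tag{4}$$

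The sequence $B_k$ changes at most $n$ times. Call its final value $B_\infty$.

**Lemma 1.** *In every run, $\|P_kw^*\|\le B_k(1+\bar\mu)$ for all $k$.*

**Proof.** We use induction on $k$, starting from $P_0=0$. Only steps with $q_k\neq0$ matter. At such a step,

$$\|P_{k+1}w^*\|\le\|P_kw^*\|+|q_k^Tw^*|/\|q_k\|,$$

and

$$|q_k^Tw^*|=|y(k)-\mu(k)-\phi(k)^TP_kw^*|\le(|y(k)|+1+B_k)(1+\bar\mu).\qquad\square$$

This bound allows a gate to distinguish a large modeling error from large unknown weights. Fix $0<\eta\le1$ and $\gamma>1$, and consider the gradient law

$$w(k+1)=w(k)-\eta(k)\varepsilon(k)\phi(k),\qquad w(0)=0,\tag{5}$$

$$\eta(k)=\begin{cases}\dfrac{\eta}{1+\|\phi(k)\|^2}\Big(1-\dfrac{\gamma\nu_k}{|\varepsilon(k)|}\Big)&\text{if }|\varepsilon(k)|>\gamma\nu_k,\\[2mm]0&\text{otherwise.}\end{cases}$$

With $\lambda_k=-\eta(k)\varepsilon(k)$, the threshold is given by $\nu_0=0$ and

$$c_k=\sum_{j<k}\lambda_jy(j),\qquad l_k=\sum_{j<k}|\lambda_j|,\qquad \nu_k=\max\Big\{\nu_{k-1},\ \frac{c_k-B_k\|w(k)\|}{l_k+B_k\|w(k)\|}\Big\}.\tag{6}$$

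The fraction is read as zero when $l_k=0$.

**Theorem 2.** *The law (4)–(6) is an identifier of order $\lfloor n^2/4\rfloor+n+3$. In every run its weights are bounded and*

$$\limsup_{k\to\infty}|\varepsilon(k)|\le\gamma\bar\mu .$$

*If $\mu\equiv0$, it coincides with the unmodified normalized gradient law.*

**Proof.** The real states are $E_k$, $w(k)$, $c_k$, $l_k$ and $\nu_k$. Since $w(k)=\sum_{j<k}\lambda_j\phi(j)\in E_k$, Lemma 1 gives

$$c_k=w(k)^TP_kw^*+\sum_{j<k}\lambda_j\mu(j)\le B_k\|w(k)\|(1+\bar\mu)+l_k\bar\mu .$$

Hence $\nu_k$ increases to a limit $\nu_\infty\le\bar\mu$. In particular, $\nu_k\equiv0$ when $\mu\equiv0$.

Let $z_k=\max\{|\varepsilon(k)|-\gamma\nu_k,0\}$. Then

$$|\lambda_k|=\frac{\eta z_k}{1+\|\phi(k)\|^2},\qquad \lambda_k\varepsilon(k)=-|\lambda_k|(z_k+\gamma\nu_k),\qquad \lambda_k^2\|\phi(k)\|^2\le|\lambda_k|z_k .$$

So

$$\|w(k+1)\|^2-\|w(k)\|^2\le2\lambda_ky(k)-|\lambda_k|(z_k+2\gamma\nu_k).$$

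By (6), $c_k\le B_\infty(1+\nu_\infty)\|w(k)\|+\nu_\infty l_k$. Summing the previous inequality therefore gives

$$\|w(k)\|^2+\sum_{j<k}|\lambda_j|z_j\le2B_\infty(1+\nu_\infty)\|w(k)\|+2\sum_{j<k}(\nu_\infty-\gamma\nu_j)|\lambda_j| .$$

Because $\gamma>1$, only finitely many terms of the last sum are positive. Thus $w(k)$ is bounded and $\sum_j|\lambda_j|z_j<\infty$. It follows that $z_k\to0$, so $\limsup|\varepsilon(k)|\le\gamma\nu_\infty\le\gamma\bar\mu$. □

Using the discrete memory, we can remove all real states except $E_k$, and the factor $\gamma$ as well.

**Theorem 3.** *There is an identifier of order $\lfloor n^2/4\rfloor$ such that, in every run, the weights are bounded and*

$$\limsup_{k\to\infty}|\varepsilon(k)|\le\bar\mu.\tag{7}$$

**Proof.** The real state holds $E_k$. The discrete state holds the pivot pattern, $k$, $B_k$, and rational roundings $\hat\phi(j),\hat y(j)$ of all past samples. Each rounding of the $j$th sample has error at most $2^{-j}$.

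For each value of the discrete state, choose a pair $(w(k),\nu)$ that minimizes $\nu\ge0$ subject to

$$\|w\|\le B_k(1+\nu),\qquad |w^T\hat\phi(j)-\hat y(j)|\le\nu+2^{-j}\big(1+B_k(1+\nu)\big)\quad(j<k).$$

A minimizer exists by compactness. The resulting map $G$ depends only on the discrete state, so it is piecewise smooth.

By Lemma 1, the pair $(P_kw^*,\bar\mu)$ is feasible. Hence $\nu\le\bar\mu$ and $\|w(k)\|\le b:=B_\infty(1+\bar\mu)$. For every $j<k$ we obtain

$$|\varepsilon(k)|\le\bar\mu+2^{1-j}(1+b)+b\|\phi(k)-\phi(j)\|+|y(k)-y(j)| .$$

Fix $J$ and $\tau>0$. The samples are bounded, so all but finitely many of them lie within $\tau$ of an earlier sample with index $j\ge J$. Therefore

$$\limsup|\varepsilon(k)|\le\bar\mu+2^{1-J}(1+b)+(1+b)\tau.$$

Let $J\to\infty$ and $\tau\to0$. □

**Remark 1.** The constant $1$ in (7) is optimal, since the sign of $\mu(k)=\pm\bar\mu$ can always be chosen to make $|\varepsilon(k)|\ge\bar\mu$. All rows of (1) can share the same $E_k$. The idea of working with a disturbance bound that the data have not refuted comes from set-membership adaptation; see, for example, [14].

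**Remark 2.** Both laws test $\phi(k)\in E_k$ exactly, and $B_\infty$ is large when early regressors are nearly dependent. No claim is made about rounding errors. The bound on the weights must depend on the regressors: if $w^*=0$ and one sample $(\phi,\bar\mu)$ with $\phi\neq0$ is repeated forever, exactness forces $\liminf\|w(k)\|\ge\bar\mu/\|\phi\|$.

## 4. Single layer identification with laws of low order

Suppose all regressors so far are orthogonal to a vector $v$, while the values $y_j$ are arbitrary. A small change of the regressors can make the data fit exactly some very large weight vector nearly parallel to $v$. We show that an identifier of low order can be kept unable to detect such a change, for all time. If it is exact, it must then keep fitting the disturbance.

Throughout this section,

$$n\ge2,\qquad r=\lfloor n/2\rfloor,\qquad m<r(n-r)=\lfloor n^2/4\rfloor .$$

A *schedule* of length $t$ is a list $(y_1,N_1),\dots,(y_t,N_t)$ of real numbers and positive integers. For $\varphi=(\phi_1,\dots,\phi_t)\in\Phi^t$, let $S(\varphi)$ be the state reached from $s_0$ by presenting $(\phi_1,y_1)$ for $N_1$ steps, then $(\phi_2,y_2)$ for $N_2$ steps, and so on. Define the manifold

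$$M_t=\{\omega=(v,\varphi)\in\mathbb R^n\times\Phi^t:\ v\ne0,\ v^T\phi_j=0\text{ for all }j\}.$$

Its tangent vectors $(\dot v,\dot\varphi)$ satisfy $\dot v^T\phi_j+v^T\dot\phi_j=0$. Every $\dot v\in\mathbb R^n$ occurs, and when $\dot v=0$ the $\dot\phi_j$ are arbitrary vectors in $v^\perp$. For a subspace $L\subset\mathbb R^n$, let $L^\kappa$ denote the space of $n\times\kappa$ matrices with columns in $L$.

**Definition 3.** A nonempty open set $\Omega\subset M_t$ is *admissible* for a schedule if there are an open set $U\subset\Phi^t$ with $\Omega\subset\mathbb R^n\times U$, and an embedded submanifold $\Sigma\subset\mathcal X$ into which $S$ maps $U$ smoothly, such that the following hold.

(a) The map
$$\Psi:\mathbb R^n\times U\to\Sigma\times\mathbb R^t,\qquad \Psi(v,\varphi)=(S(\varphi),v^T\phi_1,\dots,v^T\phi_t),$$
is a submersion at every point of $\Omega$.

(b) The subspace
$$K(\omega)=\{\dot v:(\dot v,\dot\varphi)\in\ker D\Psi(\omega)\text{ for some }\dot\varphi\}^\perp$$
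has constant dimension $\kappa<r$ on $\Omega$, and has a smooth $n\times\kappa$ basis matrix $H(\omega)$.

(c) For each $\omega\in\Omega$ there is an $r$-dimensional subspace $L$, with $K(\omega)\subset L\subset v^\perp$, such that
$$\mathcal T(\omega)+L^\kappa=(v^\perp)^\kappa,\qquad\text{where }\mathcal T(\omega)=\{DH(\omega)\dot\omega:\ \dot\omega\in T_\omega M_t,\ \dot v=0\}.$$

The space $K$ consists of the linear constraints on $v$ that the state retains to first order. We have $K\subset v^\perp$, because $(v,0)\in\ker D\Psi$. Differentiating $v^TH=0$ then shows that $\mathcal T\subset(v^\perp)^\kappa$. Condition (c) says that $K$ moves freely modulo $L$ as the data vary.

Nonempty open subsets of admissible sets are admissible. For the empty schedule, $M_0$ is admissible, with $\Sigma=\{s_0\}$ and $\kappa=0$.

**Lemma 2.** *Let $g$ be a piecewise smooth real function such that $g(s(k),\phi(k),y(k))\to0$ in every run with $\mu\equiv0$. Let $\Omega\subset M_t$ be admissible, and let $O\subset M_{t+1}$ be a nonempty open set of points $(\omega,\phi)$ with $\omega\in\Omega$. Let $y\in\mathbb R$ and $\tau>0$.*

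*Then there are $N\ge1$ and a set $\Omega'\subset O$, admissible for the schedule extended by $(y,N)$, such that the new state $S'$ satisfies $|g(S',\phi,y)|\le\tau$ on $\Omega'$.*

**Proof.** We shrink $O$ several times without renaming it.

*Step 1: choice of the new regressor.* Take $(\omega,\phi)\in O$. For $a=(a_1,\dots,a_{r-\kappa})$ with entries in $v^\perp$, put $L_a=K(\omega)+\operatorname{span}(a)$. The conditions

$$\dim L_a=r,\qquad \mathcal T(\omega)+L_a^\kappa=(v^\perp)^\kappa$$

require two matrices, polynomial in $a$, to have their largest possible ranks. By (c) they hold for some $a$, hence for a dense set of $a$. Choose such an $a$ with $(\omega,a_1)\in O$.

Both conditions persist at nearby points $(\omega,\phi)$, if $a_1$ is replaced by $\phi$ and the other $a_i$ are projected onto the new $v^\perp$. We may thus assume that, everywhere on $O$, $\phi\notin K$ and (c) holds with some $L$ containing $\phi$.

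Let $K^+=K+\mathbb R\phi$, with basis $H^+=[H,\phi]$, and define $\mathcal T^+$ from $H^+$ as in (c). When $\dot v=0$, the vector $\dot\phi\in v^\perp$ is free. So $\mathcal T^+=\mathcal T\times v^\perp$, and

$$K^+\subset L,\qquad \mathcal T^++L^{\kappa+1}=(v^\perp)^{\kappa+1}.\tag{8}$$

*Step 2: an indistinguishable run without modeling error.* Consider

$$\Psi^+(v,\varphi,\phi)=(S(\varphi),\phi,v^T\phi_1,\dots,v^T\phi_t,v^T\phi)\in\Sigma\times\Phi\times\mathbb R^{t+1}.$$

Without its last component, this map is a submersion on $O$, with kernel $\ker D\Psi\times\{0\}$. On that kernel, the differential of the last component is $\dot v^T\phi$, which is not identically zero because $\phi\notin K$. Hence $\Psi^+$ is a submersion on $O$, and the $\dot v$-parts of $\ker D\Psi^+$ form $(K^+)^\perp$.

Fix a point of $O$. Since a submersion is locally onto, for small $\alpha\ne0$ there are $v'\in\mathbb R^n$ and $\varphi'\in U$ with

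$$S(\varphi')=S(\varphi),\qquad v'^T\phi_j'=\alpha y_j\ \ (j\le t),\qquad v'^T\phi=\alpha y .$$

Present the schedule with regressors $\varphi'$, and then repeat $(\phi,y)$ forever. This is a run with $w^*=v'/\alpha$ and $\mu\equiv0$. Let $F_N(s,\phi)$ be the state reached from $s$ after $N$ presentations of $(\phi,y)$, and put $g_N(s,\phi)=g(F_N(s,\phi),\phi,y)$. The hypothesis on $g$ gives

$$g_N(S(\varphi),\phi)\to0\quad\text{as }N\to\infty,\qquad\text{at every point of }O.\tag{9}$$

*Step 3: choice of $N$.* The map $\pi:O\to\Sigma\times\Phi$, $\pi(\omega,\phi)=(S(\varphi),\phi)$, is a submersion. Indeed, $M_{t+1}$ is locally the zero set of the last $t+1$ components of the submersion $\Psi^+$. So $\pi(O)$ is open.

Intersect each piece of each map $(F_N,g_N)$ with $\{|g_N|\le\tau\}$. This gives countably many closed sets, and by (9) they cover $\pi(O)$. By Baire's theorem, there are $N$ and a nonempty open set $Q\subset\pi(O)$ on which $F_N$ is smooth and $|g_N|\le\tau$.

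Shrink $Q$ so that $F_N$ has constant rank on it. By the rank theorem, after a further shrinking, $F_N$ maps $Q$ submersively onto an embedded submanifold $\Sigma'\subset\mathcal X$. Replace $O$ by $\pi^{-1}(Q)$, and put

$$U'=\{(\varphi,\phi)\in U\times\Phi:(S(\varphi),\phi)\in Q\}.$$

For the extended schedule, $S'=F_N(S(\varphi),\phi)$ and $\Psi'=(F_N\times\mathrm{id})\circ\Psi^+$. Thus (a) holds. Moreover $\ker D\Psi'\supset\ker D\Psi^+$, so

$$K'\subset K^+.\tag{10}$$

*Step 4: condition (c) is inherited.* The spaces $\ker D\Psi'$ form a smooth vector bundle over $O$. Pass to a small open set $\Omega'\subset O$ on which its projection to $\dot v$ has maximal, hence constant, rank. There $K'$ has constant dimension $\kappa'\le\kappa+1\le r$ and a smooth basis $H'$.

By (10), $H'=H^+C$ for a smooth matrix $C$ of full column rank. Along any tangent vector,

$$\dot H'=\dot H^+C+H^+\dot C,\qquad H^+\dot C\in L^{\kappa'} .$$

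The map $X\mapsto XC$ sends $(v^\perp)^{\kappa+1}$ onto $(v^\perp)^{\kappa'}$, and sends $L^{\kappa+1}$ into $L^{\kappa'}$. So (8) implies

$$\mathcal T'+L^{\kappa'}=(v^\perp)^{\kappa'}.\tag{11}$$

*Step 5: the case $\kappa'=r$ is impossible.* Suppose $\kappa'=r$, so that $L=K'$. Regard $K'$ as a point of the Grassmann manifold. Its differential is $\dot H'$ modulo $(K')^r$. By (11), this differential has rank $r(n-1-r)$ on the tangent vectors with $\dot v=0$. Since every $\dot v$ occurs, on $\Omega'$ we have

$$\operatorname{rank}D(v,K')\ge n+r(n-1-r).\tag{12}$$

Now consider $Z=(v,S'):\Omega'\to\mathbb R^n\times\Sigma'$. By (a), the restriction of $DS'$ to $TM_{t+1}$ is onto $T\Sigma'$. Its kernel is $\ker D\Psi'$, whose $\dot v$-parts form a space of dimension $n-r$. Hence $Z$ has constant rank $\dim\Sigma'+n-r$, and is locally a submersion onto a manifold $\Gamma$. Furthermore,

$$(K')^\perp=\{\dot v:(\dot v,0)\in T_Z\Gamma\}.$$

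Thus $(v,K')$ is locally a function of $Z$, and its rank is at most that of $Z$. Comparing with (12) gives

$$r(n-r)\le\dim\Sigma'\le m,$$

a contradiction. Therefore $\kappa'<r$, and $\Omega'$ is admissible. □

Lemma 2 can be applied indefinitely. After each application, choose a nonempty open set $\Omega_t$ whose closure is compact and lies in the set supplied by the lemma, and continue from $\Omega_t$. Then $\overline\Omega_{t+1}$ projects into $\Omega_t$. By compactness, there is a single sequence $v,\phi_1,\phi_2,\dots$ with

$$(v,\phi_1,\dots,\phi_t)\in\Omega_t\quad\text{for all }t.\tag{13}$$

**Theorem 4.** *Let $n\ge2$ and $0<\delta\le1$. There is a continuous function $h:[0,\rho]\to[0,\delta]$ with the following property. For every exact identifier of order $m<\lfloor n^2/4\rfloor$ and every $w^*$, there is a run with $\mu(k)=h(\|\phi(k)\|)$ in which*

$$\mu(k)\to0\qquad\text{and}\qquad\limsup_{k\to\infty}|\varepsilon(k)|=\infty .$$

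*In particular, the weights and the identification error $e(k)$ are unbounded.*

**Proof.** For $i\ge1$ let $I_i=(\tfrac12\delta\rho4^{-i},\ \delta\rho4^{-i})$. Put $h=\delta2^{-i}$ on $I_i$, $h(0)=0$, and $h=0$ on $[\rho/2,\rho]$. Interpolate linearly on the gaps.

Replacing $F(s,\phi,y)$ by $F(s,\phi,y+w^{*T}\phi)$ and $G$ by $G-w^*$ preserves exactness and the order. So we may assume $w^*=0$. By exactness, $g(s,\phi,y)=G(s)^T\phi-y$ satisfies the hypothesis of Lemma 2. We proceed in rounds $i=1,2,\dots$, with two applications of the lemma in each round.

First let $O$ consist of all extensions of the current admissible set by a regressor with $\|\phi\|\in I_i$. Take $y=\delta2^{-i}$ and $\tau=y/2$. On the resulting set, the weight vector $w=G(S')$ satisfies $w^T\phi\ge\delta2^{-i-1}$. Shrink this set so that $w$ is continuous on it. The vector $\psi=\frac{3\rho}{4}\phi/\|\phi\|$ lies in $v^\perp$, and

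$$w^T\psi>\frac{3\rho}{4}\cdot\frac{\delta2^{-i-1}}{\delta\rho4^{-i}}>2^{i-2}.$$

Consequently, the extensions by a regressor $\psi\in v^\perp$ with

$$\rho/2<\|\psi\|<\rho,\qquad w^T\psi>2^{i-2}$$

form a nonempty open set. Apply the lemma to this set, with $y=0$ and $\tau=1$.

The sequence (13), presented according to the resulting infinite schedule, is a run with $y(k)=\mu(k)=h(\|\phi(k)\|)\to0$. At the first presentation of $\psi$ in round $i$, the error exceeds $2^{i-2}$. □

**Remark 3.** Consider any gated law

$$W(k+1)=W(k)-\eta(k)\xi(k)\phi(k)^T,$$

where $\xi(k)$ is either $e(k)$ or $\beta e(k+1)-Ae(k)$. Let the gate have a state in $\mathbb N\times\mathbb R^\ell$. Let the scalar gain $\eta(k)$ and the next gate state be piecewise smooth functions of that state and of $W(k),e(k),\phi(k),Y(k)$.

Take $e(0)=0$, and let all rows of $W^*$ except the first equal those of $W(0)$, with no modeling error in those rows. These rows never move, so the first row is an identifier of order $n+1+\ell$. Exactness and stability together therefore require

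$$\ell\ge\lfloor n^2/4\rfloor-n-1 .$$

The gate of [16] has $\ell=0$. For $n\ge6$, no other gate with $\ell=0$ can give both properties.

**Remark 4.** A full input-to-state estimate would imply $\varepsilon(k)\to0$ whenever $\mu(k)\to0$. No identifier of any order has this property. Suppose one did. A sample $(\phi,y)$ with $\phi\ne0$, repeated forever after any finite history, gives a run with $w^*=y\phi/\|\phi\|^2$ whose disturbance is eventually zero. So every such sample is fitted to any tolerance in finite time. The rounds in the proof of Theorem 4 can then be carried out without Lemma 2, giving $\mu(k)\to0$ and unbounded error. In particular, $\bar\mu$ in (7) cannot be replaced by $\limsup|\mu(k)|$.

## 5. Identification with multilayer recurrent neural networks

Replace $W\sigma[x]$ in (1) by a network with $p\ge1$ hidden units. One row then reads

$$y(k)=V^*\sigma[W^*x(k)]+\mu(k),\qquad x(k)\in\Phi,\tag{14}$$

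where $V^*\in\mathbb R^{1\times p}$ and $W^*\in\mathbb R^{p\times n}$. An identifier has the form (3), reads $(x(k),y(k))$, and returns $(V_k,W_k)=G(s(k))$.

**Theorem 5.** *Let $n\ge2$ and $m<\lfloor n^2/4\rfloor$. Suppose that $V_k\sigma[W_kx(k)]-y(k)\to0$ whenever $y(k)=\tanh(w^Tx(k))$ for some fixed $w$ and some sequence $x(k)\in\Phi$. Then for every $V^*,W^*$ and $0<\delta\le1$ there are data (14) with $|\mu(k)|\le\delta$, $\mu(k)\to0$, and*

$$\limsup_{k\to\infty}\|V_k\|\,\|W_k\|=\infty .$$

**Proof.** Apply Lemma 2 to the state map $F(s,\phi,\tanh y)$ and the function

$$g(s,\phi,y)=V\sigma[W\phi]-\tanh y,\qquad (V,W)=G(s).$$

The hypothesis of the lemma is exactly the assumption of the theorem. In the $i$th application take

$$\tanh y=\delta2^{-i},\qquad\tau=\delta2^{-i-1},\qquad0<\|\phi\|<\frac{\delta4^{-i}}{1+\|V^*\|\|W^*\|},$$

and use the sequence (13). For any weights, $|V\sigma[W\phi]|\le\|V\|\|W\|\|\phi\|$. Hence the modeling error during block $i$ is at most $\delta2^{-i}+\delta4^{-i}\le\delta 2^{1-i}$. At the end of that block, $\|V\|\|W\|\|\phi\|\ge\delta2^{-i-1}$, so $\|V\|\|W\|\ge2^{i-1}$. □

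**Remark 5.** Theorem 5 includes the single layer network $\sigma[Wx]$, by taking $p=1$ and $V=1$. It concerns the weights only, and no matching upper bound is claimed. A backpropagation-like law for one row has order $p(n+1)+O(1)$, so the theorem applies to it when $p$ is somewhat smaller than $n/4$.

## 6. Example

We verify the statement in the Introduction about the linear-in-weights law of [16, Remark 2]. For $n=1$, that law is

$$w(k+1)=w(k)-\frac{\eta}{1+\phi(k)^2}\,e(k)\phi(k)\qquad\text{if }\beta|e(k+1)|\ge|e(k)|,$$

with no update otherwise. Take $A=a\in(-1,0)$, $u=0$ and $\mu=0$. Put $c=\tanh1$ and $w^*=-(\beta+a)/c$. The plant then has the orbit $x(k)=(-1)^k$.

Let $z(k)=(-1)^{k-1}e(k)$ and $\tilde w=w-w^*$. While the gate is open,

$$\begin{bmatrix}z(k+1)\\ \tilde w(k+1)\end{bmatrix}=\begin{bmatrix}|a|/\beta&c/\beta\\ \eta c/(1+c^2)&1\end{bmatrix}\begin{bmatrix}z(k)\\ \tilde w(k)\end{bmatrix}.$$

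The matrix is positive and has a diagonal entry $1$, so its spectral radius exceeds $1$. Start on its positive eigenvector. Then $|e(k)|$ increases, the gate stays open, and the error grows exponentially for every $\eta>0$ and $\beta>1$.

This failure comes from pairing the old error $e(k)$ with the new regressor. Using $\varepsilon(k)$ instead removes it, but Remark 3 shows that such a correction is not enough in higher dimensions. For $n=20$, an exact and stable gated law needs at least $79$ real variables in its gate. The gate of Theorem 2 uses $103$ for one row.

## 7. Conclusion

Among deterministic piecewise smooth laws for linear-in-weights identification with regressors in a ball about the origin, exactness and $L_\infty$ stability without prior bounds require precisely $\lfloor n^2/4\rfloor$ real state variables. This is the number needed to store an arbitrary subspace of $\mathbb R^n$. Storing the span of the past regressors suffices, and it even gives the optimal asymptotic error bound. The minimal order remains open for multilayer networks and for features confined to a lower-dimensional manifold.

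## References

[1] H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980) 384–392.

[2] J.M. Lee, Introduction to Smooth Manifolds, second ed., Springer, 2013 (for the submersion and rank theorems).

[3] G. Chowdhary, E. Johnson, Concurrent learning for convergence in adaptive control without persistency of excitation, in: Proc. 49th IEEE Conference on Decision and Control, 2010.

[4] Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, in: Proc. COLT, 2019; arXiv:1902.03498.

[5] B. Egardt, Stability of Adaptive Controllers, Springer, Berlin, 1979.

[6] P.A. Ioannou, J. Sun, Robust Adaptive Control, Prentice-Hall, 1996.

[7] R. Jenkinson Alvarez, Prediction is not a sufficient memory state, arXiv:2610.13881, 2026.

[8] R. Marino, P. Tomei, On exponentially convergent parameter estimation with lack of persistency of excitation, Systems Control Lett. 159 (2022).

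[9] E. Mejia Uzeda, M.E. Broucke, Robust parameter adaptation and the μ-modification, Systems Control Lett. 171 (2023).

[10] J.C. Oxtoby, Measure and Category, second ed., Springer, 1980 (for Baire's theorem).

[11] R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, J. ACM 66 (2019).

[12] V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, in: Proc. STOC, 2019; arXiv:1904.08544.

[13] W.A. Sethares, D.A. Lawrence, C.R. Johnson Jr., R.R. Bitmead, Parameter drift in LMS adaptive filters, IEEE Trans. Acoust. Speech Signal Process. 34 (1986) 868–879.

[14] V.F. Sokolov, Adaptive suboptimal control of a linear system with bounded disturbances, Systems Control Lett. 6 (1985) 93–98.

[15] K.S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, Kybernetika 33 (1997) 17–40.

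[16] W. Yu, Nonlinear system identification using discrete-time recurrent neural networks with stable learning algorithms, Information Sciences 158 (2004) 131–147.
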